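# Efficiency-Loss of Fixed Lists in Non-Preemptive Processing of Jobs with Decaying Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Bambos studied the non-preemptive scheduling of jobs on $N$ identical processors, where all jobs are present at time $0$, service times are independent, and rewards decay with time. They bounded the loss of a greedy schedule, which reacts to events but ignores future decay. We study the opposite kind of schedule: a *list*, which may be tuned to the future decay but serves the jobs in an order fixed in advance.

To collect a fraction $1-1/N$ of the optimal adaptive reward on $N$ processors, a list needs $N^{2/3+o(1)}$ additional processors in the worst case. More precisely, $O(N^{2/3}(\ln N)^{1/3})$ always suffice and $\Omega(N^{2/3})$ can be necessary. The upper bound does not depend on the number of jobs, the service distributions or the rewards. The lower bound uses $\exp(\Theta(N^{1/3}))$ heterogeneous jobs. With identically distributed service times, or polynomially many jobs, $O(\sqrt{N\ln N})$ additional processors suffice. With no additional processors, the worst-case fraction of reward lost by the best list lies between $\Omega(N^{-2/5})$ and $O((\ln N/N)^{1/3})$.

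## 1 Introduction

Consider $J$ jobs waiting for service on $N$ identical processors. Job $j$ needs a random time $\sigma_j$ with known distribution, cannot be interrupted, and earns a non-increasing reward $w_j(t)$ if it completes at time $t$. An optimal scheduler uses two kinds of information. It looks ahead at how the rewards will decay, and it revises its choices as service times are revealed.

Chan and Bambos [1] studied what happens without the first kind. Their greedy schedule is within a factor $2+\Delta$ of optimal, where $\Delta=E[\max_j\sigma_j]/\min_jE[\sigma_j]$. This paper asks what happens without the second kind. The scheduler writes down one list, and each free processor takes the next job on it.

With many processors one might expect the randomness to average out, so that a safety margin of about $\sqrt N$ processors would make up for the lack of feedback. The difficulty is that a list cannot skip a job. A delay is passed on to later jobs, and a delay of one time slot can erase a reward. We show that rare delays from many different times can accumulate in this way, and we determine the margin needed to absorb them, up to a factor $(\ln N)^{1/3}$.

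### 1.1 Applications

Fixed priorities are natural when plans are hard to revise. In mass-casualty triage, the method of Sacco et al. [3] sets priorities once from predicted health decay, in contrast with the dynamic policies of [2]. Similarly, packets may be loaded into a transmit queue that cannot be reordered, and perishable goods may be stacked in their order of release. In each case one would like to know how much spare capacity can replace the ability to replan.

### 1.2 Literature Review

Master, Chan and Bambos [2] extend [1] to further myopic policies. Xu, Ghuge and Perez-Salazar [4] give an adaptive $(0.316-\epsilon)$-approximation for a single server with random expirations.

The closest work on fixed orders concerns the stochastic knapsack problem, which has one processor and a common deadline. Dean, Goemans and Vondrák [5] showed that a fixed order is within a factor $4$ of the adaptive optimum; see [6] for recent work on such gaps. Gupta, Krishnaswamy, Molinaro and Ravi [7] obtained a factor $8$ with correlated rewards, by drawing a target start time for each job from a time-indexed linear program and sorting. Our list is built in the same way, and our contribution is its analysis on many processors. Ma [8] obtained a factor $2+\epsilon$ with an adaptive policy.

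Lists on parallel processors have also been studied for total completion time [9]. For that objective they can lose a factor logarithmic in the number of jobs, even on two processors [10].

In queueing, the usual safety margin is of the order of the square root of the offered load [11]. Our lower bound shows that no list achieves loss $1/N$ with a margin of that order in general. Our upper bound uses the workload vector of Kiefer and Wolfowitz [12] and a contraction property of the kind identified by Crandall and Tartar [13].

### 1.3 Summary of Results

Let $\varepsilon(N,K)$ be the worst-case fraction of the optimal $N$-processor reward that is lost by the best list on $N+K$ processors. For absolute constants $c_0,c_1,C>0$ and $N\ge2$, we prove

$$
\begin{aligned}
\varepsilon(N,K)&\ge c_1\min\{K/N,\;N^2/K^4\} &&\text{if } 7\sqrt{N\ln N}\le K\le c_0N^{2/3},\\
\varepsilon(N,K)&\le \exp\!\big(-K^2/(100N)\big) &&\text{if } C(N^2\ln N)^{1/3}\le K\le N .
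\end{aligned}
$$

So near $K=N^{2/3}$ the loss drops from polynomially small to exponentially small in $N^{1/3}$. It also follows that lists are asymptotically optimal as $N\to\infty$ with no additional processors, uniformly over all instances and with no dependence on $\Delta$.

Section 2 sets up the model. Section 3 proves the two bounds. Section 4 treats identical service distributions, a bounded number of jobs, and the case $K=0$. Section 5 concludes.

## 2 Model Formulation

Time slots are indexed by $0,1,2,\dots$, and all jobs are present at time $0$.

**Assumption 1.** The service times $\sigma_1,\dots,\sigma_J$ are independent, with known distributions on $\{1,2,\dots\}$.

**Assumption 2.** Each reward function $w_j$ is finite, non-negative and non-increasing.

Let $r_j(t)=E[w_j(t+\sigma_j)]$ be the expected reward for starting job $j$ at time $t$. A policy may use everything observed so far, and may idle. The start time $s_j$ of job $j$ is then independent of $\sigma_j$, so the policy earns $\sum_jE[r_j(s_j)]$. Let $J_N^*$ be the supremum of this quantity over policies on $N$ processors.

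A *list* is a permutation of the jobs. Whenever a processor is free, it starts the next job of the list. Let $J_n^L$ be the reward of the best list on $n$ processors, and define

$$
\varepsilon(N,K)=\sup\big(1-J^L_{N+K}/J_N^*\big),
$$

where the supremum is over instances with $J^*_N>0$. A randomly chosen list earns at most $J_n^L$, so we may use random lists to prove upper bounds on $\varepsilon$.

We use the Chernoff bound in the following form. If $X$ is a sum of independent indicators with $E[X]\le\mu$, then $P(X\ge\mu+x)\le e^{-x^2/(3\mu)}$ for $0\le x\le\mu$.

### 2.1 Dynamics of a List

The *state* after a prefix of the list is the sorted vector of times at which the processors become free. The next job starts at the smallest entry and adds its service time to that entry. States are compared entrywise. Let $x^\#(\tau)$ be the number of entries of $x$ greater than $\tau$. For finite integer states of equal dimension, define

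$$
\operatorname{ex}(x,y)=\sum_m(x_m-y_m)^+=\sum_{\tau\in\mathbb Z}\big(x^\#(\tau)-y^\#(\tau)\big)^+ .
$$

**Lemma 1 (Monotonicity and Contraction).** *Let $\Gamma$ be the map on states obtained by scheduling a fixed sequence of service times.*

1. *$\Gamma(x+z)=\Gamma x+z$ for scalar $z$. If $x\le y$, then $\Gamma x\le\Gamma y$, and every job starts no later from $x$ than from $y$. Adding a processor or deleting a job delays no other job.*
2. *$\operatorname{ex}(\Gamma x,\Gamma y)\le\operatorname{ex}(x,y)$.*

**Proof.** It suffices to consider one job. Adding its service time to $x_1$ and $y_1$ leaves all differences $x_m-y_m$ unchanged, and sorting preserves entrywise order. A missing processor is an entry $+\infty$, and scheduling a job only raises the state. This gives part 1.

For vectors that need not be sorted,

$$
\sum_m(x_m-y_m)^+=\sum_\tau|\{m:y_m\le\tau<x_m\}|\ge\sum_\tau\big(x^\#(\tau)-y^\#(\tau)\big)^+,
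$$

with equality when both are sorted. So sorting does not increase the sum, which gives part 2. ∎

In particular, $\varepsilon(N,K)$ is non-increasing in $K$.

## 3 A List Heuristic for Non-Preemptive Scheduling of Decaying Jobs

A *plan* gives each job a random *label* $t_j\in\{0,1,\dots\}\cup\{\infty\}$. The labels are independent of each other and of the service times. Put $c_j=t_j+\sigma_j$, and call $I_j=[t_j,c_j)$ the *planned interval* of $j$; it is empty if $t_j=\infty$. The *planned load* of slot $\tau$ is

$$
X(\tau)=|\{j:\tau\in I_j\}| .
$$

The plan has *load at most $N$* if $E[X(\tau)]\le N$ for all $\tau$. Its list sorts the jobs by label, breaking ties by index.

Any policy on $N$ processors gives such a plan: let $t_j$ have the distribution of $s_j$. Since $s_j$ is independent of $\sigma_j$, the quantity $E[X(\tau)]$ is the expected number of processors that the policy keeps busy in slot $\tau$. Also, $\sum_jE[r_j(t_j)]$ is the reward of the policy.

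If all rewards vanish after a horizon $\tilde T$, the best plan of load at most $N$ is found by a linear program in the variables $P(t_j=t)$. Its size is polynomial in $J$ and $\tilde T$, and its value is at least $J_N^*$.

Suppose we could hold each job until its label and set it aside if no processor were free. Then the Chernoff bound would show that $O(\sqrt{N\ln N})$ additional processors give loss $1/N$. We first show that no list can match this.

### 3.1 Sub-optimality of Lists

The instance is a binary tree of gadgets. A leaf delays its output jobs with a very small probability. An inner node delays its output jobs if either child has done so. The rewards force any good list to operate most gadgets in this way. Then, with high probability, some leaf sends a delay all the way to the root.

**Parameters.** Let $7\sqrt{N\ln N}\le K\le c_0N^{2/3}$, where $c_0$ is a sufficiently small constant. This forces $N$ to be large. Put

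$$
m_0=1000K,\qquad H=\lceil300m_0^2/N\rceil .
$$

Let $B$ be the largest number of the form $2^im_0$, $i\ge0$, with $B\le N/(10(H+1))$. It exists because $c_0$ is small.

Take a complete binary tree of height $H$. A node $v$ at height $i$ has *width* $m_v=\min\{2^im_0,B\}$ and *tolerance* $\eta_v=m_v/1000\ge K$.

Traverse the tree depth first, left to right, and number the entries to nodes and exits from nodes $1,2,\dots$ as they occur. With $\Lambda=48N$, put

$$
h_v=\Lambda^{\mathrm{entry}(v)},\qquad T_v=\Lambda^{\mathrm{exit}(v)} .
$$

**Jobs.** A node $v$ with parent $p$ owns the following jobs. The root has no signals.

| Type | Number | Service time | Due start |
|---|---|---|---|
| timer | $2m_v$ | $T_v$ | $h_v/8$ |
| coin | $Q_v$ | $2T_v$ ("long") with probability $1/16$, otherwise $h_v$ | $T_v+h_v/8$ |
| signal | $m_v$ | $T_p-T_v-3h_v/2$ | $T_v+9h_v/8$ |

Let $\mathcal S_v$ consist of the timers of the proper ancestors of $v$, together with the signals of the left siblings of $v$ and of its ancestors. Let $\mathcal I_v$ consist of the signals of the children of $v$. Let $\mathcal D_v$ be the union of $\mathcal S_v$, $\mathcal I_v$ and the timers of $v$. Then $|\mathcal D_v|\le5(H+1)B\le N/2$. Define

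$$
F_v=N-|\mathcal S_v|-2m_v\ge N/2,\qquad Q_v=16(F_v-\eta_v)+2m_v\le16N .
$$

The separation of the time scales gives two facts that we use repeatedly.

- Every job of $\mathcal D_v$ has due start at most $T_v/4$ and length at least $T_v/2$.
- The jobs of $\mathcal S_v$, the signals of $v$ and the long coins of $v$ have length at least $2T_v>T_v+2h_v$.

**Rewards.** Let $\mathcal J_v$ be $\mathcal D_v$ together with the coins of $v$, and let $\theta_v=2^{-\mathrm{depth}(v)}/m_v$. The *value* of job $j$ is $\sum_{v:\,j\in\mathcal J_v}\theta_v$. In this subsection a job is *late* if it starts after its due start.

We arrange that $r_j$ equals the value up to the due start and is $0$ afterwards. For a deterministic job, take a step reward with deadline equal to its due start plus its length. For a coin, take $16/15$ times its value, with deadline $T_v+9h_v/8$. A long coin never meets that deadline.

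The total value $V$ of all jobs satisfies

$$
V=\sum_v\theta_v|\mathcal J_v|\le17N\Big(\frac2{m_0}+\frac{H+1}B\Big)=O\Big(\frac NK+\frac{K^4}{N^2}\Big). \tag{1}
$$

Given an order of the coins of $v$, let $G_v(k)$ be the number of long coins among the first $k$. Call $v$ *typical* if $|G_v(k)-k/16|\le\eta_v$ for all $k\le Q_v$. By Hoeffding's inequality, $v$ is atypical with probability at most $32Ne^{-K^2/(8N)}\le N^{-3}$. We drop the subscript $v$ when the node is clear.

**Lemma 2 (Adaptive Reward).** $J_N^*\ge(1-N^{-3})V$.

**Proof.** At each node, act as follows.

1. Start the timers at time $h/8$.
2. From time $T-16Nh$, let $F$ processors work through the first $16(F-\eta)$ coins. A processor that draws a long coin takes no further coin.
3. At time $T+h/8$, start the other $2m$ coins on the processors just released by the timers.
4. At time $T+9h/8$, start as many signals as possible on those of these $2m$ processors that are free.

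Any job not started by these rules is postponed to the very end.

We check that the required processors are available. The coins of a node $u$ finish by $4T_u$, which is before any step belonging to a later entry or exit. The signals of a child $u$ of $v$ finish at $T_v-3h_u/8\le T_v-16Nh_v$. So just before step 1 only jobs of $\mathcal S_v$ are in service, and just before step 2 only those jobs and the timers of $v$.

If $v$ is typical, then $G(k)<F$ for $k<16(F-\eta)$, so step 2 starts all its coins before $T$. At most $m/8+2\eta<m$ coins of step 3 are long, so step 4 starts all the signals. Hence every job of a typical node is on time. ∎

Now fix any list on $n=N+K$ processors, and order the coins of each node as in the list. Let $\ell_v$ be the expected number of late jobs in $\mathcal J_v$. The list earns

$$
V-\sum_v\theta_v\ell_v . \tag{2}
$$

Call $v$ *sound* if $\ell_v\le\eta_v/2$. The *pivot* of a non-root node is its $(m/2)$-th signal in the list.

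**Lemma 3 (Forced Order).** *Let $v$ be a sound non-root node. There is a set $\mathcal D'\subseteq\mathcal D$, omitting at most $\eta$ jobs, such that:*

1. *the number $k^*$ of coins of $v$ that precede the last job of $\mathcal D'$ is at most $16(F-|\mathcal I|+3\eta)$;*
2. *all of $\mathcal D'$ and at least $Q-\eta$ coins of $v$ precede the pivot.*

**Proof.** By Markov's inequality, there is an outcome in which $v$ is typical and at most $\eta$ jobs of $\mathcal J_v$ are late. Fix it, and let $\mathcal D'$ be the jobs of $\mathcal D$ that are on time.

In slot $T/4$, all of $\mathcal D'$ and the long coins among the first $k^*$ are in service. So $G(k^*)\le n-|\mathcal D'|\le F-|\mathcal I|+2\eta$, and typicality gives part 1.

Let $k_0$ coins start before $T$. In slot $T-1$, the long ones among them are in service, together with the on-time timers and the on-time jobs of $\mathcal S$. So $G(k_0)\le F+2\eta$ and $k_0\le16(F+3\eta)$.

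Suppose the pivot starts by $T+h/8$. In slot $T+h/8$, the jobs in service include $m/2$ signals, the on-time jobs of $\mathcal S$, the $G(k_0)$ long coins, and every coin started in $[T,T+h/8]$. The number of on-time coins is therefore at most

$$
k_0+\big(F+2m+2\eta-m/2-G(k_0)\big)\le16F+\tfrac32m+48\eta<Q-\eta .
$$

This is a contradiction. So the pivot starts strictly after every on-time job of $\mathcal J_v$, and hence follows them in the list. ∎

Both conclusions are properties of the list, so they can be used in any outcome.

Say that a non-root node $v$ *trips* if its pivot starts at time $T_v+2h_v$ or later. In that case at least $m_v/2$ of its signals are late, and they finish no earlier than $T_p+h_v/2\ge T_p+2h_p$. Call a leaf *unlucky* if $G(k)\ge k/16+2m$ for all $N\le k\le Q$.

**Lemma 4 (Propagation).** *A sound non-root node trips if it is an unlucky leaf, or if it is typical and one of its children trips.*

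**Proof.** Suppose the pivot starts before $T+2h$, and take $\mathcal D'$ and $k^*$ from Lemma 3. Let $x$ be the number of jobs of $\mathcal D'\cap\mathcal I$ that finish at $T+2h$ or later. Let $k_0$ coins start before $T$, and put $k=\max\{k_0,k^*\}$.

The jobs of $\mathcal D'\cap\mathcal S$, these $x$ jobs, and the long coins among the first $k$ are all in service in slot $T+2h-1$. They therefore occupy distinct processors. A coin that comes after the $k$-th coin and before the pivot follows all of these jobs in the list. It starts in $[T,T+2h)$, so it uses one of the other processors. Each processor starts at most two coins in that interval. By Lemma 3,

$$
16F+2m-17\eta=Q-\eta\le k+2\big(F+2m+2\eta-x-G(k)\big). \tag{3}
$$

If $k_0>k^*$, then all of $\mathcal D'$ starts before $T$. Counting the jobs in service in slot $T-1$ then gives $G(k)\le F-x+2\eta$. Otherwise $k=k^*$, and Lemma 3 applies with $x\le|\mathcal I|$. Thus

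$$
G(k)\le F-x+2\eta\qquad\text{or}\qquad k\le16(F-x+3\eta). \tag{4}
$$

Suppose $v$ is typical and a child trips. The child has width at least $m/2$, so $x\ge m/4-\eta$. By (4) and typicality, $k\le16(F-x+3\eta)$. The right side of (3) is then at most

$$
16F+4m+48\eta-16x\le16F+64\eta,
$$

which contradicts (3).

Suppose $v$ is an unlucky leaf, so that $x=0$. If $k<N$, the right side of (3) is less than $5N$ and the left side is at least $8N$. If $k\ge N$, then (4) gives $k\le16(F+3\eta)$, and the right side of (3) is at most $16F+46\eta$. Both cases contradict (3). ∎

**Theorem 1.** *There are constants $c_0,c_1>0$ such that, for $N\ge2$ and $7\sqrt{N\ln N}\le K\le c_0N^{2/3}$,*

$$
\varepsilon(N,K)\ge c_1\min\{K/N,\;N^2/K^4\}.
$$

*The instance has $\exp(O(K^2/N))$ jobs. Each has a single-deadline reward and a service time taking at most two values.*

**Proof.** We claim that at least half of the root-to-leaf paths contain an unsound node. Suppose not. In particular, the root is then sound.

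Slud's inequality [14] states the following. For $Y\sim\mathrm{Bin}(N,q)$ with $q\le1/4$ and an integer $k\in[Nq,N]$, the probability $P(Y\ge k)$ is at least the standard normal tail at $(k-Nq)/\sqrt{Nq(1-q)}$. At a leaf this gives

$$
P\big(G(N)\ge N/16+3m_0\big)\ge e^{-169m_0^2/N}.
$$

Independently, with probability at least $1/2$, the partial counts of long outcomes among the remaining coins all stay within $\eta$ of their means. So a leaf is unlucky with probability at least $\frac12e^{-169m_0^2/N}$.

At least $2^{H-1}$ leaves lie on entirely sound paths, and their coins are independent. By the choice of $H$, one of them is unlucky with probability at least $0.9$. Take the first such leaf. The coins of its proper ancestors are independent of all leaf coins, so these ancestors are all typical with probability at least $1-HN^{-3}$.

By Lemma 4, a child of the root trips with probability at least $1/2$. Hence $\ell_{\rm root}\ge m_{\rm root}/8$, contradicting the soundness of the root. This proves the claim.

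By the claim, the sum of $2^{-\mathrm{depth}(v)}$ over unsound nodes is at least $1/2$. Each unsound node has $\theta_v\ell_v\ge2^{-\mathrm{depth}(v)}/2000$. So by (2), every list earns at most $V-1/4000$. By (1), $VN^{-3}\le1/8000$, and Lemma 2 gives

$$
1-J^L_{N+K}/J_N^*\ge1/(8000V).
$$

The bound follows from (1). The number of jobs is at most $17N\cdot2^{H+1}$. ∎

### 3.2 $O(N^{2/3}(\ln N)^{1/3})$ Additional Processors Suffice

In the construction above, each level of the tree ties up at least about $K$ processors with long jobs. This limits the height to about $N/K$. We now show that a similar limit applies to every plan.

We cut a time window into polynomially many parts. Each part is either short, or is spanned by $\Omega(K)$ more jobs than the window in expectation. We recurse on parts of the second kind, which can happen only $O(N/K)$ times in succession. One additional processor per level lets the list get far enough ahead to absorb the delays from the short parts.

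Fix a plan of load at most $N$, where $N\ge2$ and $C(N^2\ln N)^{1/3}\le K\le N$ for a large constant $C$. This forces $N$ and $K$ to be large. Put

$$
\kappa=K/32,\qquad M=N^2 .
$$

In this subsection a job is *late* if it starts after its label. The number of processors $n$ always satisfies $N+3K/4\le n\le N+K$.

**Local schedules.** A slot $\tau$ is *crowded* if $X(\tau)>N+K/2$. A time $u$ is *clear* if slot $u-1$ is not crowded. Time $0$ is clear.

A *window* is a non-empty interval of slots $W=[a,b)$. Job $j$ *spans* $W$ if $t_j<a$ and $c_j\ge b$. Let $\mu(a,b)\le N$ be the expected number of spanning jobs.

Given $W$ and $n$, delete the spanning jobs and one processor for each of them. Let $n'$ processors remain. For a clear time $u\in[a,b]$, the *planned state* $p(u)$ has $n'$ entries. It has an entry $c_j$ for each remaining job with $t_j<u<c_j$, and its other entries equal $u$. These jobs and the deleted ones all contribute to $X(u-1)$. So

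$$
\text{at least }K/4\text{ entries of }p(u)\text{ equal }u. \tag{5}
$$

The *local schedule* of $W$ starts from $p(a)$ and schedules, in list order, the jobs with labels in $W$. Its *delay* $d_n(W)$ is the least $z\ge0$ such that each of these jobs finishes by $\max\{c_j,b\}+z$. If $a$ is not clear, put $d_n(W)=\infty$.

Each entry of a state is either an initial entry or the completion time of a distinct job. This gives the following observation, for clear times $u<u'$ in $[a,b]$.

> **(O)** Schedule the jobs with labels in $[u,u')$ from $p(u)$, possibly after raising one entry $u$ to $u'$. If each finishes by $\max\{c_j,u'\}+z$, where $z\ge0$, then the resulting state is at most $p(u')+z$.

Let $Z(W)$ be the sum of $X(\tau)$ over the crowded slots $\tau\in W$.

**Lemma 5 (Delays).**

1. *For $a<u<b$, we have $d_n([a,b))\le d_n([a,u))+d_n([u,b))$.*
2. *If $a$ and $b$ are clear, then $d_n([a,b))\le Z([a,b))$.*

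**Proof.** For part 1 we may assume that $a$ and $u$ are clear. A job that spans $[a,b)$ spans both subwindows, so their local schedules delete at least the same processors. By Lemma 1, the jobs with labels in $[a,u)$ finish by $\max\{c_j,u\}+d_n([a,u))$. By (O), they leave a state at most $p(u)+d_n([a,u))$. Apply Lemma 1 again to the remaining jobs.

For part 2, cut the window at every clear time and use part 1. We may then assume that slots $a,\dots,b-2$ are crowded and slot $b-1$ is not. Fewer than $n$ jobs have $b-1\in I_j$, and they include the spanning jobs. So while any job waits, some processor is serving a job with $c_j\le b-1$. The work of such jobs after time $a$ totals at most $\sum_{\tau=a}^{b-2}X(\tau)=Z([a,b))$. Hence every job starts by $a+Z([a,b))$. ∎

**Cutting a window.** The following partition of $W=[a,b)$ depends only on the distribution of the plan and the service times.

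For $u\ge a$, let $g(u)$ be the largest integer $u'\in(u,b-1]$ with $\mu(u,u')\ge\mu(a,b)+\kappa$. If there is none, let $g(u)=u$. The function $g$ is non-decreasing.

Let $D\ge1$ be the largest integer such that $M$ iterations of $u\mapsto g(u)+D-1$, starting from $a$, end at or before $b-D$. The value $D=1$ always qualifies. Put $u_0=a$ and

$$
u_{k+1}=\begin{cases}g(u_k)+D-1,&k<M,\\ \min\{g(u_k)+D,\;b-D\},&k\ge M,\end{cases}
$$

using the second rule until $b-D$ is reached. By the maximality of $D$ and the monotonicity of $g$, the second rule is used at most $M$ times. The intervals $[u_k,u_{k+1})$, followed by $[b-D,b)$, are the *segments* of $W$.

Each segment except the last consists of a *heavy part* $[u_k,\min\{g(u_k),u_{k+1}\})$ and a *short part* of length at most $D$. The last segment is a short part. Empty parts are ignored. There are at most $2M$ heavy parts and $2M+1$ short parts. A heavy part is spanned by at least $\mu(a,b)+\kappa$ jobs in expectation.

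For $n-1\ge N+3K/4$, call $W$ *$n$-good* if:

- **(G1)** all endpoints of parts are clear;
- **(G2)** $d_{n-1}(W')=0$ for every heavy part $W'$;
- **(G3)** the sum of $Z$ over the short parts is at most $D/12$;
- **(G4)** if $D\ge2$, then for each $k<M$, at most $2\kappa$ jobs that do not span $W$ have $t_j<u_k$ and $c_j>g(u_k)$.

**Lemma 6 (Getting Ahead).** *If $W$ is $n$-good, then in its local schedule with $n$ processors:*

1. *every job with label in $[a,b-D)$ finishes by $\max\{c_j,b-D\}+D/12$;*
2. *the final state has an entry at most $b-D/4$.*

**Proof.** Let $z_k$ be the delay $d_{n-1}$ of segment $k$. By Lemma 5 and (G1)–(G3), $\sum_kz_k\le D/12$. Part 1 follows from Lemmas 5 and 1.

If $D=1$, then all $z_k$ vanish, because they are integers. The state before the jobs with label $b-1$ is then at most $p(b-1)$. Slot $b-1$ is not crowded, so an entry at most $b-1$ remains after these jobs are scheduled. This proves part 2 for $D=1$.

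Let $D\ge2$ and $\lambda=D-1$. Let $\Gamma_k$ schedule the jobs of segment $k$ and then subtract $z_k$ from every entry. Put $y_0=p(a)$ and $y_{k+1}=\Gamma_ky_k$. The true state exceeds $y_k$ by $\sum_{i<k}z_i\le D/12$.

Write segment $k$ as $[u,u')$. Let $p^+$ be $p(u)$ with one entry $u$ raised to $u'$. If we delete that entry, and the entries of jobs spanning the segment, we obtain the initial state of the segment's local schedule with $n-1$ processors. So Lemma 1 and (O) give

$$
\Gamma_kp^+\le p(u'). \tag{6}
$$

Since $p(u)\le p^+$, induction gives $y_k\le p(u)$.

Consider the potential $\Phi_k=\operatorname{ex}(y_k,\,p(u)-\lambda)$, which measures how far the list is from being $\lambda$ slots ahead. We have $\Phi_k=\sum_\tau\phi(\tau)$, where

$$
\phi(\tau)=\big(y_k^\#(\tau)-p(u)^\#(\tau+\lambda)\big)^+ .
$$

Each term is at most $2N$, and $\phi(\tau)=0$ for $\tau<u-\lambda$. By (6) and Lemma 1,

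$$
\Phi_{k+1}\le\operatorname{ex}(y_k,\,p^+-\lambda)=\sum_{u-\lambda\le\tau<u'-\lambda}(\phi(\tau)-1)^++\sum_{\tau\ge u'-\lambda}\phi(\tau). \tag{7}
$$

In particular, the potential never increases.

For $k<M$ we have $u'-\lambda=g(u)\ge u$. Using $y_k\le p(u)$ and (G4), the last sum in (7) is at most

$$
\sum_{\tau\ge g(u)}\big(p(u)^\#(\tau)-p(u)^\#(\tau+\lambda)\big)\le\lambda\,p(u)^\#(g(u))\le2\kappa\lambda .
$$

Also $(\phi-1)^+\le(1-\frac1{2N})\phi$. Therefore

$$
\Phi_{k+1}\le\Big(1-\frac1{2N}\Big)\Phi_k+\frac{2\kappa\lambda}{2N}\qquad(k<M).
$$

Since $\Phi_0\le2N\lambda$ and $M=N^2$, the final potential is at most $(1+2\kappa)\lambda\le K\lambda/8$.

Suppose every entry of the final vector $y$ exceeds $b-\lceil\lambda/2\rceil$. By (5) at time $b$, each integer $\tau\in[b-\lambda,\;b-\lceil\lambda/2\rceil]$ then contributes at least $K/4$ to the final potential. There are more than $\lambda/2$ such integers, a contradiction. So the true final state has an entry at most $b-\lceil\lambda/2\rceil+D/12\le b-D/4$. ∎

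**Lemma 7 (A Single Job).** *Let $s\in[a,b)$. Conditional on $t_j=s$ and on $\sigma_j$, the probability that $a$ is clear and $j$ is late in the local schedule of $[a,b)$ with $n$ processors is at most*

$$
P\big([a,s+1)\text{ is not }n\text{-good}\big).
$$

**Proof.** Keep all other jobs, and replace $(t_j,\sigma_j)$ by an independent unconditioned copy. The new configuration has the original distribution. If $[a,s+1)$ is $n$-good in it, Lemma 6 leaves a processor free by time $s$ after all jobs with labels in $[a,s]$ are scheduled.

Now delete the copy and the jobs that follow $j$. Restore the processors of jobs that span $[a,s+1)$ but not $[a,b)$. By Lemma 1, a processor is still free by time $s$. So $j$ is on time in the original configuration. ∎

**Theorem 2.** *There is a constant $C$ such that the following holds for $N\ge2$ and $C(N^2\ln N)^{1/3}\le K\le N$. Run the list of any plan of load at most $N$ on $N+K$ processors. Conditional on its label, each job is late with probability at most $e^{-K^2/(100N)}$. Consequently,*

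$$
J^L_{N+K}\ge\big(1-e^{-K^2/(100N)}\big)J_N^* .
$$

**Proof.** Let $\bar\imath=\lfloor N/\kappa\rfloor+1$, which is at most $K/4$. Put $n_i=N+K-i$ for $0\le i\le\bar\imath$. For $i<\bar\imath$, define

$$
\alpha_i=\sup P(W\text{ is not }n_i\text{-good}),\qquad\beta_i=\sup P\big(d_{n_i}(W)>0\big).
$$

The suprema are over windows $W=[a,b)$ with $\mu(a,b)\ge i\kappa$, and an empty supremum is $0$. No window qualifies for $i=\bar\imath$, so we put $\alpha_{\bar\imath}=\beta_{\bar\imath}=0$.

*Bounding $\beta_i$.* Suppose $W$ is $n_i$-good but some job $j$ of its local schedule finishes after $\max\{c_j,b\}$. Then $j$ is late. By Lemma 6, part 2, it starts by $b-D/4$.

If $t_j<b-D$, then part 1 of that lemma gives $c_j>b-D/12$. Otherwise $b-D\le t_j<b-D/4$ and $\sigma_j>D/4$. In both cases $I_j$ contains at least $D/4$ slots of $[b-D,b)$.

This last property depends only on $(t_j,\sigma_j)$. By the load bound, the expected number of jobs that have it is at most $4N$. Since $\mu(a,s+1)\ge\mu(a,b)$ for $s\in W$, Lemma 7 gives

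$$
\beta_i\le(1+4N)\alpha_i . \tag{8}
$$

*Bounding $\alpha_i$.* Let $\rho=e^{-K^2/(96N)}$. By the Chernoff bound, $P(X(\tau)\ge N+K/2-1)\le\rho$. Conditioning on each job in turn gives

$$
E\big[X(\tau)\mathbf 1\{\tau\text{ is crowded}\}\big]\le N\rho .
$$

The four conditions therefore fail with the following probabilities.

- (G1) fails with probability at most $(4M+2)\rho$.
- (G2) fails with probability at most $2M\beta_{i+1}$.
- (G3) fails with probability at most $12(2M+1)N\rho$, by Markov's inequality.
- (G4) fails with probability at most $Me^{-\kappa/3}\le M\rho$. Here $g(u_k)+1\le b-1$, so by the maximality of $g(u_k)$ the relevant count has mean $\mu(u_k,g(u_k)+1)-\mu(a,b)<\kappa$.

Together with (8), this gives $\alpha_i\le10N^3\alpha_{i+1}+43N^3\rho$. Hence

$$
\alpha_0\le86N^3(10N^3)^{32N/K}e^{-K^2/(96N)}\le e^{-K^2/(100N)},
$$

where the last step uses $K^3\ge CN^2\ln N$ and $K\le N$.

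The actual schedule of the jobs with labels below $b$ is the local schedule of $[0,b)$ with $n_0$ processors. So Lemma 7 proves the first claim. Since each $r_j$ is non-negative and non-increasing, the list earns at least $(1-\alpha_0)\sum_jE[r_j(t_j)]$. Apply this to the plan of an arbitrary $N$-processor policy. ∎

Taking $K=\lfloor c_0N^{2/3}\rfloor$ in Theorem 1 gives a loss of order $N^{-2/3}$. The two theorems therefore yield the following.

**Corollary 1.** *As $N\to\infty$, the least $K$ with $\varepsilon(N,K)\le1/N$ is $\Omega(N^{2/3})$ and $O(N^{2/3}(\ln N)^{1/3})$.*

## 4 Special Cases

The instance of Theorem 1 has many jobs and many different service distributions. We show that both features are needed, and then consider the case $K=0$.

### 4.1 Identical Processing Times

**Theorem 3.** *If the service times are identically distributed, then for all $N\ge1$ and $K\ge0$,*

$$
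J^L_{N+K}\ge\big(1-e^{-K^2/(4(N+K))}\big)J_N^* .
$$

**Proof.** Let $n=N+K$. Let $L_t$ be the number of jobs started by time $t$ on a processor that never idles and never runs out of jobs, and let $U_t=E[L_t]$.

The event $L_t>k$ says that $k$ service times sum to at most $t$. So $P(L_t>k+l)\le P(L_t>k)P(L_t>l)$. Summing over $k,l\ge0$ gives $E[L_t^2]\le2U_t^2$. Hence $E[e^{-\xi L_t}]\le e^{-\xi U_t+\xi^2U_t^2}$ for $\xi\ge0$. Taking $\xi=K/(2nU_t)$, the sum $A_t$ of $n$ independent copies of $L_t$ satisfies

$$
P(A_t\le NU_t)\le e^{-K^2/(4n)}. \tag{9}
$$

Take any $N$-processor policy and put $x_{jt}=P(s_j=t)$. We may draw the service times on each processor from its own i.i.d. sequence. This shows that $\sum_j\sum_{t'\le t}x_{jt'}\le NU_t$.

Lay the masses $x_{jt}$ along the half-line in increasing order of $t$, and assign the mass lying in $(k-1,k]$ to list position $k$. This is a fractional matching of jobs to positions, so it is a mixture of matchings. Sample one, and fill the vacant positions arbitrarily.

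Mass $x_{jt}$ goes only to positions $k\le\lceil NU_t\rceil$. Whatever the list, position $k$ starts after $t$ with probability $P(A_t<k)$, which is bounded by (9). Summing the rewards over all masses proves the theorem. ∎

The greedy policy has no comparable guarantee, as a replicated form of Example 2 of [1] shows. Take unit service times, $N$ jobs worth $1$ with deadline $1$, and $N+K$ jobs worth slightly more than $1$ that never decay. On $N+K$ processors, greedy earns about $N+K$, whereas $J_N^*$ is about $2N+K$.

### 4.2 A Bounded Number of Jobs

**Theorem 4.** *For $1\le K\le N$, an instance with $J$ jobs satisfies*

$$
J^L_{N+K}\ge\big(1-Je^{-(K-1)^2/(3N)}\big)J_N^* .
$$

**Proof.** Use the plan of an $N$-processor policy. If $X(\tau)\le N+K$ for all $\tau$, induction along the list shows that no job starts after its label. The maximum of $X$ is attained at a label.

Condition on $t_j$, and consider the label $t_i$ of any job $i$. If $X(t_i)>N+K$, then the jobs other than $i$ and $j$ contribute at least $N+K-1$ to $X(t_i)$. Apply the Chernoff bound and sum over $i$. ∎

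Thus $O(\sqrt{N\ln(NJ)})$ additional processors give loss at most $1/N$ whenever this number is at most $N$. Theorem 1 shows that the order is sharp for $N^{C'}\le J\le\exp(N^{1/3})$, where $C'$ is a suitable constant. By Theorem 2, further growth of $J$ costs at most a factor $O((\ln N)^{1/3})$.

### 4.3 No Additional Processors

**Theorem 5.** *For every $N$, we have $J_N^*\le8J_N^L$. As $N\to\infty$,*

$$
\Omega(N^{-2/5})\le\varepsilon(N,0)\le O\big((\ln N/N)^{1/3}\big).
$$

**Proof.** The first claim adapts the argument of [7]. Take the plan of a policy. Keep each label with probability $1/4$, and otherwise replace it by $\infty$. A job with label $t$ can start after $t$ only if the other jobs with labels at most $t$ satisfy $\sum_i\min\{\sigma_i,t+1\}\ge N(t+1)$. For such a job $i$,

$$
\min\{\sigma_i,t+1\}\le|I_i\cap[0,t]|+(t+1)\mathbf 1\{t\in I_i\}.
$$

So the sum has mean at most $N(t+1)/2$. By Markov's inequality, the job starts by its label with probability at least $1/2$. This gives the factor $8$.

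For the asymptotic upper bound, let $K=\lceil C(N^2\ln N)^{1/3}\rceil$, and keep each label with probability $1-K/N$. The resulting plan has load at most $N-K$. Apply Theorem 2 with $N-K$ in place of $N$. The loss is at most $K/N+e^{-K^2/(100N)}$.

For the lower bound, use $\varepsilon(N,0)\ge\varepsilon(N,\lceil N^{3/5}\rceil)$ and Theorem 1. ∎

## 5 Conclusion

On many identical processors, a list fixed at time $0$ is nearly as good as the optimal adaptive policy, for all independent service times and all decaying rewards. To make the relative loss at most $1/N$, it needs a worst-case margin of $N^{2/3+o(1)}$ processors.

Two gaps remain. The bounds on the margin differ by a factor $(\ln N)^{1/3}$. Without additional processors, we have only located the exponent of the loss between $1/3$ and $2/5$.

The constants in Theorems 1 and 2 have not been optimized, and the hard instance uses very widely separated time scales. It marks the limit of distribution-free guarantees. When service times are identically distributed, or the number of jobs is polynomial in $N$, a margin of $O(\sqrt{N\ln N})$ is enough.
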